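# A Conditionally Tight 1/e Threshold for Fast, Low-Backlog Scheduling on a Collision Channel with Heterogeneously Delayed Network-State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed scheduling of wireless links that share one collision channel, fade as independent Markov chains, and learn each other's states with heterogeneous delays. The throughput optimal policies of Reddy et al. and of Narasimha, Kuri and Sunny take doubly exponential time. We determine how much of the throughput region a policy can guarantee if it must run in polynomial time and keep a polynomial backlog, with the channel law as part of the input. A form of channel-aware ALOHA guarantees the fraction $1/e$ for every table of delays. Our main result is that no larger constant is possible, unless 3SAT with $m$ clauses has a randomized algorithm running in time $O(2^{m^{0.9}})$. This holds already for three-state channels and delays of one or two slots. With equal delays, every fraction below $1$ is attainable. We also prove, with no complexity assumption, that the exact decisions of the throughput optimal policies cannot be computed in polynomial time when rates and probabilities are given in binary. Exponential time does not suffice either, unless EXP = NEXP.

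## I. Introduction

A wireless scheduler gains throughput by serving each link when its channel is good. If all links interfere and a controller knows their current states, this is easy: it serves the link with the largest product of queue length and rate [3]. In a distributed network, a transmitter knows its own state at once but learns the other states late. Ying and Shakkottai [4] treated the case in which these delays are all equal.

When the delays differ, the transmitters must avoid collisions while holding different views of the network. Reddy et al. [1] introduced this model, gave the throughput optimal $R$ policy, and bounded the loss from delay through the mixing of the channels. Narasimha, Kuri and Sunny [2] showed that the $R$ policy searches a doubly exponential set of threshold functions. They reduced the search with their $H$ policy, which is still doubly exponential. They then proposed two fast policies that eliminate links one at a time, and found them numerically to be near-optimal on small networks. They asked whether some elimination criterion is optimal.

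The question behind that work is whether a fast policy can be near-optimal for every table of delays. We answer it for complete interference and perfect collision, which is the setting of the experiments in [2].

The closest hardness result in scheduling is due to Shah, Tse and Tsitsiklis [5]. They rule out, under complexity assumptions, policies that combine high throughput, polynomial time and polynomial backlog, and our criterion follows theirs. Their hardness comes from the interference constraints, which are trivial here. Exact optimization over several collision channels is known to be hard for correlated [7] and heterogeneous [8] user activity. General decentralized decision problems are NEXP-hard [9], [10], but those constructions choose the payoffs or the joint law of the observations freely. Here the channels are independent, and the only interaction is a collision. We know of no earlier complexity lower bound for the model of [1], [2].

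### A. Our Contributions

All results concern complete interference and perfect collision.

1. We give a fast policy that supports the fraction $1/e$ of the throughput region with polynomial backlog, for all delays and channel laws (Theorem 1). It is a queue-weighted version of the channel-aware ALOHA of Qin and Berry [6], where this constant already appears. If all delays are equal, every fraction below $1$ is attainable (Proposition 1).

2. Our main result is the converse (Theorem 2). If 3SAT has no randomized $O(2^{m^{0.9}})$-time algorithm, then no fast policy with polynomial backlog guarantees a constant fraction above $1/e$. The policy may have memory, share random bits, and signal through the queues. The hard channels have three states, with transition probabilities that depend on the number of links.

3. We show that the cost of the $R$ and $H$ policies is inherent (Theorem 3). With numbers given in binary and delays of at most three slots, evaluating an optimal decision rule is NEXP-hard. In particular, it is unconditionally impossible in polynomial time.

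## II. System Model

### A. Network and Interference Model

There are $L\ge2$ links. The rates $C_l[t]$ are independent stationary copies of an irreducible aperiodic Markov chain. Its states are integers $0\le c_1<\dots<c_M$, with $c_M\ge1$, and its transition matrix $P$ is rational. Let $t_{mix}$ be its mixing time, for total variation distance $1/4$.

The service offered to link $l$ is $S_l[t]=C_l[t]$ if $l$ is the only link that transmits in slot $t$. Otherwise $S_l[t]=0$.

### B. Traffic Model and Queue Dynamics

The arrival vectors $A[t]$ are i.i.d. and independent of the channels. They have mean $\lambda$, and their entries are integers in $[0,A_{max}]$. The queues are empty for $t\le0$, and
$$Q_l[t+1]=(Q_l[t]+A_l[t]-S_l[t])^+ .$$

### C. Information Model

A table of delays is given, with $\tau_l(l)=0$ and $\tau_l(h)\ge1$ for $h\ne l$. Put $\tau_{h,max}=\max_l\tau_l(h)$ and $\tau_{max}=\max_h\tau_{h,max}$.

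In slot $t$, transmitter $l$ knows $C_h[s]$ and $Q_h[s]$ for $-\tau_{max}\le s\le t-\tau_l(h)$. There is no other feedback. A *policy* may use all this information, together with private or shared random bits.

### D. Throughput Region

The *view* of link $l$ consists of the states $C_h[s]$ with $t-\tau_{h,max}\le s\le t-\tau_l(h)$, for all $h$. A *rule* $f=(f_l)$ maps the view of each link to a decision to transmit or stay silent.

As in [1], [2], the throughput region $\Lambda$ consists of the nonnegative vectors dominated by a convex combination of the mean service vectors $\mathbb E\,S(f)$. The *optimal saturated throughput* is $\max_{\mu\in\Lambda}\sum_l\mu_l$.

The region of a controller with instantaneous channel states is
$$\Lambda_{IC}=\{\mu\ge0:\ w\cdot\mu\le\mathbb E\max_l w_lC_l[t]\ \text{ for all }w\ge0\}.$$
It contains $\Lambda$, and indeed the mean service vector of every policy.

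### E. Performance Metric

The *size* $N$ of an instance is the sum of $L$, $\tau_{max}$, $c_M$, $A_{max}$, $t_{mix}$ and the bit length of $P$. A policy is *fast* if it is a single algorithm that takes the network as input and spends time polynomial in $N+t$ in slot $t$. This lenient definition strengthens the converse; our own policies need much less time.

A policy has *efficiency* $\alpha$ on a class of networks if there is a polynomial $\beta$ with the following property. For every network in the class, every $\eta\in(0,1]$, and every arrival process with $\lambda+\eta\mathbf 1\in\alpha\Lambda$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|Q[t]\|_1\le\beta(N,1/\eta)\qquad\text{for all }T\ge1. \tag{1}$$

## III. Brief Description of the Earlier Policies

In each slot, the $H$ policy takes delayed queue lengths as weights $w$, reads the commonly known states $c$, and solves
$$\mathrm{OPT}(w,c)=\max_f\ \mathbb E\big[\,w\cdot S(f)\ \big|\ C_h[t-\tau_{h,max}]=c_h\text{ for all }h\,\big]. \tag{2}$$
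It searches only over threshold rules, which loses nothing [1], [2]. The $R$ policy does the same with $\tau_{max}$ in place of $\tau_{h,max}$.

The fast policies *LC-ELDR* and *LC-ERDMC* of [2] eliminate links until they can name a winner from delayed states. No elimination criterion gives such a policy a constant guarantee.

*Example 1.* Let all off-diagonal delays be $1$, and let the rates be i.i.d. Bernoulli$(1/L)$. A winner named from delayed states has mean rate $1/L$. The rule "transmit when the own rate is $1$" has total throughput $(1-1/L)^{L-1}\ge1/e$. The ratio is at most $e/L$.

## IV. The $CA$ Policy

The channel-aware ($CA$) policy acts as follows in slot $t$. Write $\tau=\tau_{max}$.

- **Step 1:** Every transmitter reads $w=Q[t-\tau]$ and $c=C[t-\tau]$. Let $\ell^*$ be the smallest index maximizing $w_hC_h[t]$. This is a random variable that no transmitter need know. Transmitter $l$ computes
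$$q_l=\Pr(\ell^*=l\mid c),\qquad \rho_l(x)=\Pr(\ell^*=l\mid c,\ C_l[t]=x).$$
- **Step 2:** Link $l$ transmits with probability $\rho_l(C_l[t])/(1+q_l)$, using a private coin.

Given $P^\tau$, this takes $O(L^2M^2)$ arithmetic operations.

### A. Throughput Guarantee

**Theorem 1.** *The $CA$ policy is fast and has efficiency $1/e$ on all networks of Section II. This remains true if $\Lambda$ is replaced by $\Lambda_{IC}$.*

The proof is in Appendix A.

### B. Homogeneous Delays

**Proposition 1.** *For every $\varepsilon\in(0,1)$, there is a fast policy of efficiency $1-\varepsilon$ on the networks whose off-diagonal delays are all equal. Given $P^{\tau}$, it uses $O(L^4M^2/\varepsilon)$ arithmetic operations per slot.*

The proof is in Appendix B.

## V. Optimality of the Fraction $1/e$

### A. The Converse

**Hypothesis 1.** *No bounded-error randomized algorithm decides 3SAT instances with $m$ clauses in time $O(2^{m^{0.9}})$.*

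This is one case of the Almost-Exponential Time Hypothesis of [11], extended to randomized algorithms. We do not use the Exponential Time Hypothesis, which [11] reports to have been refuted.

**Theorem 2.** *Assume Hypothesis 1 and fix $\alpha>1/e$. Consider the networks with three channel states and off-diagonal delays in $\{1,2\}$, with $P$ part of the input.*

1. *No fast policy has efficiency $\alpha$ on these networks, even if it is told $\lambda$.*
2. *No bounded-error randomized polynomial-time algorithm computes, for all these networks, a number between $\alpha$ and $1$ times the optimal saturated throughput.*

Under Hypothesis 1, the best constant efficiency of a fast policy is therefore exactly $1/e$. Delays in $\{1,2\}$ satisfy the triangle inequality, so relaying state information would not shorten them.

The proof, in Appendix F, combines the three results below.

### B. Ordered Information

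The first result bounds every strategy in which links see only earlier neighbours in a locally sparse graph. Call a graph *$(k,\delta)$-sparse* if every set of at most $k$ vertices spans at most $\delta k^2$ edges.

**Lemma 1.** *Let $G$ be a $(k,\delta)$-sparse graph on $\{1,\dots,L\}$. Let $x_1,\dots,x_L$ be independent Bernoulli$(p)$ variables, with $p\le1/2$. Let $g_l$ be any $\{0,1\}$-valued function of the variables $x_h$ with $h<l$ and $h$ adjacent to $l$. Then*
$$\Pr\Big(\sum_l x_lg_l=1\Big)\le\frac1e+p+e^{-pk}+\delta p^2k^2 .$$

The bound does not depend on $L$ or on how many variables each link sees. The proof is in Appendix C.

### C. Graphs Covered by Hidden Cliques

Manurangsi [11], following Braverman et al. [12], showed that a $k$-clique is hard to distinguish from local sparsity. This does not suffice for Theorem 2, because traffic placed on a hidden clique would reveal it to the policy. We need cliques that cover all vertices equally, so that uniform traffic is supportable.

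Call a graph on $L$ vertices *$k$-covered* if some random $k$-clique contains each vertex with probability $k/L$.

**Lemma 2.** *Fix $\kappa,\delta>0$ and $d$, and let $n$ be sufficiently large. Given a 3-CNF formula on $n$ variables, each occurring in at most $d$ clauses, one can construct a graph $G$ and an integer $k\ge n$ in time $2^{O(n^{6/7}\log n)}$ such that:*

1. *if the formula is satisfiable, then $G$ is $k$-covered;*
2. *if every assignment falsifies at least $\kappa n$ clauses, then $G$ is $(k,\delta)$-sparse.*

The proof is in Appendix D. It modifies the graph of [11] by splitting each variable into two shares. The idea of randomizing a witness to obtain a uniform cover is due to Feige and Kilian [13].

### D. The Hard Network

Take a graph $G$ on $\{1,\dots,L\}$ and integers $K\ge8$ and $k\ge K^3$. Put $p=K^2/k\le1/K$.

The channel states are $0$, $1$ and $K$. From state $1$ or $K$, the chain moves to $0$ with probability $p$ and to $1$ otherwise. From state $0$, it moves to $K$. Thus
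$$C_l[t]=K\iff C_l[t-1]=0. \tag{3}$$
The stationary probability of $K$ is $p/(1+p)$. The stationary law and every row of $P^2$ give state $1$ probability at least $1-2p$, so $t_{mix}\le2$.

Set $\tau_l(h)=1$ if $h<l$ and $h$ is adjacent to $l$. Set all other off-diagonal delays to $2$.

**Proposition 2.** *In this network:*

1. *if $G$ is $k$-covered, then $\frac{K-2}{L}\mathbf 1\in\Lambda$;*
2. *if $G$ is $(k,K^{-5})$-sparse, then $\mathbb E\sum_lS_l[t]\le K/e+4$ for every policy, every arrival process and every $t\ge0$.*

The proof is in Appendix E.

*Remark.* A link's own queue can tell it whether its last transmission collided, and a policy could use this to signal. Property (3) removes the benefit. A link at its peak rate had rate zero in the previous slot, so its queue says nothing about that slot's transmissions.

## VI. Computational Complexity of the $R$ and $H$ Policies

A maximizer of (2) may have an exponentially long description, so we ask only for one decision at a time. A *local solver* is a deterministic algorithm that takes a network, a state $c$, a link $l$ and a view of $l$. It returns the decision of $l$ under a maximizer of (2) that depends only on the network and on $c$.

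In this section, time is measured against the binary length of the input.

**Theorem 3.** *Consider (2) with all weights equal to $1$ and all delays at most $3$. Let the rates and transition probabilities be given in binary.*

1. *No local solver runs in polynomial time.*
2. *No local solver runs in time $2^{\mathrm{poly}}$, unless $\mathrm{EXP}=\mathrm{NEXP}$.*
3. *It is not true that every instance has a maximizer computed by polynomial-size circuits, unless $\mathrm{NEXP}=\Sigma_2^p$.*

The proof is in Appendix G. Its instances have $\tau_{h,max}=3$ for every $h$, so the $R$ and $H$ policies face the same problem. The rates in these instances are exponentially large, which is not the case in Theorem 2.

## VII. Conclusion

On one collision channel with heterogeneous delays, a fast policy with polynomial backlog can guarantee the fraction $1/e$ of the throughput region. Under Hypothesis 1, it can guarantee no larger constant. The policy that attains the bound ignores all information about other links that is fresher than $\tau_{max}$.

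Two cases remain open. Our hard channels reach their peak rate more rarely as $L$ grows, and we do not know whether each fixed channel law admits a polynomial-time approximation scheme. Our hard delay tables are asymmetric, and we do not know the threshold for symmetric tables.

## Appendix A: Proof of Theorem 1

Write $\tau=\tau_{max}$. Let $\mathcal F_s$ be generated by the channels up to slot $s$ and by the arrivals and random bits before slot $s$. Then $Q[s]$ is $\mathcal F_s$-measurable. We use a standard drift argument.

**Lemma 3.** *Let $\Lambda'$ be $\Lambda$ or $\Lambda_{IC}$, and let $0<\alpha\le1$. Suppose that $g(w,c)\ge0$ satisfies*

- *$g(0,c)=0$ and $|g(w,c)-g(w',c)|\le c_M\|w-w'\|_\infty$;*
- *$\mathbb E\,g(w,C[t])\ge w\cdot\mu$ for all $w\ge0$ and $\mu\in\Lambda'$.*

*Suppose that a policy satisfies, for every $t\ge0$,*
$$\mathbb E\big[Q[t-\tau]\cdot S[t]\ \big|\ \mathcal F_{t-\tau}\big]\ge\alpha\,g(Q[t-\tau],C[t-\tau]).$$
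*Then (1) holds, with a universal polynomial $\beta$, whenever $\lambda+\eta\mathbf 1\in\alpha\Lambda'$.*

*Proof.* Put $b=A_{max}+c_M$, $D=\tau+t_{mix}\lceil\log_2(2Lc_M/\eta)\rceil$ and $w=Q[t-D]$. Each queue changes by at most $b$ per slot. Therefore
$$\|Q[t+1]\|_2^2-\|Q[t]\|_2^2\le Lb^2+2Q[t]\cdot(A[t]-S[t]),$$
$$\mathbb E\,Q[t]\cdot A[t]\le\lambda\cdot\mathbb Ew+Lb^2D,$$
$$\mathbb E\,Q[t]\cdot S[t]\ge\alpha\,\mathbb E\,g(w,C[t-\tau])-2Lb^2D.$$

Given $\mathcal F_{t-D}$, the law of $C[t-\tau]$ is within total variation distance $\eta/(2c_M)$ of the stationary law. Since $0\le g(w,\cdot)\le c_M\|w\|_1$, we get
$$\alpha\,\mathbb E\,g(w,C[t-\tau])\ge\lambda\cdot\mathbb Ew+\tfrac\eta2\,\mathbb E\|w\|_1.$$
Also $\|w\|_1\ge\|Q[t]\|_1-LbD$. Together these give
$$\mathbb E\|Q[t+1]\|_2^2-\mathbb E\|Q[t]\|_2^2\le8Lb^2D-\eta\,\mathbb E\|Q[t]\|_1.$$
Summing over $t<T$ bounds the left side of (1) by $8Lb^2D/\eta$. ∎

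For the $CA$ policy, condition on $\mathcal F_{t-\tau}$. The decisions of the links are then independent, and link $h$ is silent with probability $1/(1+q_h)$. Hence
$$\mathbb E[w_lS_l[t]\mid\mathcal F_{t-\tau}]=\frac{\mathbb E[w_lC_l[t]\mathbf 1\{\ell^*=l\}\mid c]}{\prod_h(1+q_h)}.$$
The denominator is at most $e$, because $\sum_hq_h=1$. Sum over $l$, and apply Lemma 3 with $\alpha=1/e$, $\Lambda'=\Lambda_{IC}$ and $g(w,c)=\mathbb E[\max_lw_lC_l[t]\mid C[t-\tau]=c]$. ∎

## Appendix B: Proof of Proposition 1

By Lemma 3 with $g=\mathrm{OPT}$, it suffices to solve (2) deterministically within a factor $1-\varepsilon$. All transmitters run this computation on $Q[t-\tau]$ and $C[t-\tau]$, so they obtain the same rule.

Given $c$, the decisions of the links are independent. Put $a_l=\mathbb E[f_l\mid c]$ and $v_l=\mathbb E[w_lC_l[t]f_l\mid c]$. The objective is
$$\sum_lv_l\prod_{h\ne l}(1-a_h).$$
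With the other links fixed, it equals a constant plus $\mathbb E[f_l\,(\gamma C_l[t]-\gamma')\mid c]$ for some $\gamma,\gamma'\ge0$. So each link may be restricted to the $M+1$ threshold rules on $C_l[t]$, including permanent silence.

If some $a_l=1$, it is best for all other links to be silent. We try these $L$ rules directly. Otherwise the objective is
$$\Big(\sum_lr_l\Big)\prod_l(1-a_l),\qquad r_l=\frac{v_l}{1-a_l}.$$

Guess the largest value $r^*>0$ of $r_l$ in an optimal solution; there are $O(LM)$ possibilities. Discard options with larger $r_l$, and round the others down to multiples of $\varepsilon r^*/L$. The rounded sum takes $O(L^2/\varepsilon)$ values. For each value, dynamic programming over the links finds the choice maximizing $\prod_l(1-a_l)$.

For the correct guess, rounding loses at most $\varepsilon r^*\le\varepsilon\sum_lr_l$. The best rule found is therefore within a factor $1-\varepsilon$ of optimal. The total cost is $O(L^4M^2/\varepsilon)$. ∎

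## Appendix C: Proof of Lemma 1

Define a vector $y$ from $x$ by scanning $l=1,\dots,L$. Call $l$ *enabled* if $g_l(y)=1$; this depends only on $y_1,\dots,y_{l-1}$. Set $y_l=0$ if $l$ is enabled, and $y_l=x_l$ otherwise.

The set $E$ of enabled vertices is a function of $y$. The vectors $x$ that produce a given $y$ are exactly those that agree with it outside $E$. Hence, given $y$, the variables $x_l$ with $l\in E$ are independent Bernoulli$(p)$.

Let $I=\{l\in E:x_l=1\}$. The vectors $x$ and $y$ differ exactly on $I$. This has two consequences.

- If $I$ is empty, then $x=y$, and $x_lg_l(x)=0$ for every $l$.
- If $l\in I$ has no earlier neighbour in $I$, then $g_l(x)=g_l(y)=1$, so $x_lg_l(x)=1$.

Let $E'$ consist of the first $j=\min(k,|E|)$ elements of $E$, and put $I'=I\cap E'$. If $I'$ has at least two elements and spans no edge, then $\sum_lx_lg_l\ge2$. If $I'$ is empty and $E'=E$, the sum is $0$. So the sum equals $1$ only in the following cases, whose probabilities we bound given $y$.

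- The set $I'$ spans an edge. This has probability at most $\delta k^2p^2$.
- We have $|I'|=1$. This has probability $jp(1-p)^{j-1}\le jpe^{-jp}/(1-p)\le1/e+p$.
- We have $j=k$ and $I'$ is empty. This has probability at most $e^{-pk}$.

Adding the three bounds and averaging over $y$ proves the lemma. ∎

## Appendix D: Proof of Lemma 2

**Construction.** A *label* is a pair $(s,b)\in\{0,1\}^2$, whose entries are called its *side* and its *bit*. Two partial labellings $u,v$ of the variables *conflict* if one of the following holds.

- (C1) Some variable has labels in $u$ and $v$ with the same side and different bits.
- (C2) For some clause, each of its variables has labels in $u$ and $v$ on opposite sides, and giving each of these variables the XOR of its two bits falsifies the clause.

Put $r=\lceil n^{6/7}\rceil$. The vertices of $G$ are the labellings of exactly $r$ variables. Distinct vertices are adjacent if they do not conflict. Thus
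$$L=\binom nr4^r,\qquad\text{and we set}\qquad k=\binom nr2^r.$$
The construction takes time $2^{O(r\log n)}$.

**Part 1.** Let $\sigma$ be a satisfying assignment. Choose $b^0\in\{0,1\}^n$ uniformly, and put $b^1=b^0\oplus\sigma$. Take all vertices in which every labelled variable $x$ has a label of the form $(s,b^s_x)$. There are $k$ of them, and no two conflict. A fixed vertex specifies only one side of each of its variables, so it is taken with probability $2^{-r}=k/L$.

**Part 2.** Suppose that some set $S$ of $k$ vertices spans more than $\delta k^2$ edges. (A smaller set can be enlarged to size $k$.) Call a pair of vertex sets $X,Y$ *compatible* if no member of $X$ conflicts with a member of $Y$. We find a large compatible pair, and then show that none exists.

*Step 1: a large compatible pair.* This is the sampling argument of [14, Theorem 1.10].

A *pattern* is a labelling of a single variable or of the variables of one clause. The number of patterns is $m_0=O(n)$. A vertex $u$ conflicts with $v$ exactly when some pattern contained in $u$ conflicts with $v$.

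For a set $\Pi$ of patterns, let $X(\Pi)$ be the members of $S$ all of whose patterns lie in $\Pi$. Let $Y(\Pi)$ be the members of $S$ that conflict with no pattern in $\Pi$. This pair is compatible.

Draw $j=\lceil\sqrt n\rceil$ independent uniform members of $S$, and let $\Pi$ be the set of their patterns. At least a fraction $\delta$ of the ordered pairs in $S$ do not conflict. Jensen's inequality therefore gives $\mathbb E|Y(\Pi)|\ge\delta^jk$.

For each fixed $\Pi_0$, we have $\Pr(\Pi=\Pi_0)\le(|X(\Pi_0)|/k)^j$. Put $\xi=\delta\,2^{-(m_0+1)/j}$. A union bound gives
$$\Pr(|X(\Pi)|\le\xi k)\le2^{m_0}\xi^j=\delta^j/2.$$
So some outcome has $|X(\Pi)|>\xi k$ and $|Y(\Pi)|\ge\delta^jk/2$. We have found a compatible pair with
$$|X||Y|\ge k^2\,2^{-O(\sqrt n)}. \tag{4}$$

*Step 2: every compatible pair is small.* Let $\mathcal A_x$ and $\mathcal B_x$ be the sets of labels that members of $X$ and of $Y$, respectively, give to the variable $x$.

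By (C1), for each label $(s,b)$ we cannot have both $(s,b)\in\mathcal A_x$ and $(s,1-b)\in\mathcal B_x$. Hence $|\mathcal A_x|+|\mathcal B_x|\le4$. Call $x$ *balanced* if both sets have size $2$.

Put $z=r/(2(n-r))$ and $\theta=z/(1+2z)=r/(2n)$. The number $kz^r$ is the largest term in the binomial expansion of $(1+2z)^n$. Therefore $kz^r\ge(1+2z)^n/(n+1)$.

Draw a random partial labelling $U$, independently over the variables. Variable $x$ receives each label in $\mathcal A_x$ with probability $z/(1+|\mathcal A_x|z)$, and otherwise stays unlabelled. Draw $V$ independently in the same way from the sets $\mathcal B_x$.

Each member of $X$ is drawn with probability $z^r/\prod_x(1+|\mathcal A_x|z)$, and similarly for $Y$. It follows that
$$\frac{|X||Y|}{k^2}\le(n+1)^2\,\Pr(U\in X,\ V\in Y)\prod_x\frac{(1+|\mathcal A_x|z)(1+|\mathcal B_x|z)}{(1+2z)^2}. \tag{5}$$
The factor of a balanced variable is $1$. For an unbalanced variable, the numerator is at most $1+4z+3z^2$, so its factor is at most $1-\theta^2$.

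If at least $\kappa n/(2d)$ variables are unbalanced, the product in (5) is at most $\exp(-\theta^2\kappa n/(2d))$.

Suppose instead that fewer are unbalanced. For each balanced $x$, choose $a_x\in\mathcal A_x$ and $b_x\in\mathcal B_x$ on opposite sides. This is possible, since otherwise both sets would consist of the two labels of one side, contradicting (C1). Let $\sigma_x$ be the XOR of the bits of $a_x$ and $b_x$. Extend $\sigma$ arbitrarily to the unbalanced variables.

The assignment $\sigma$ falsifies at least $\kappa n/2$ clauses whose variables are all balanced. A greedy choice gives at least $\kappa n/(6d)$ such clauses with pairwise disjoint variable sets.

Consider one chosen clause. By (C2), either no member of $X$ carries the labels $a_x$ on all its variables, or no member of $Y$ carries the labels $b_x$ on all its variables. So the event $\{U\in X,V\in Y\}$ excludes an event of probability at least $\theta^3$ that depends only on these variables. The excluded events of different chosen clauses are independent. Hence
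$$\Pr(U\in X,\ V\in Y)\le\exp(-\theta^3\kappa n/(6d)).$$

Since $n\theta^3\ge n^{4/7}/8$, in both cases (5) gives
$$|X||Y|\le k^2(n+1)^2\exp\big(-\kappa n^{4/7}/(48d)\big).$$
This contradicts (4) for large $n$. ∎

## Appendix E: Proof of Proposition 2

**Part 1.** Fix a $k$-clique and number its links $1,\dots,k$ in increasing order. Put $j=\lceil k/K\rceil$. Choose uniformly one of the $k+j-1$ intervals of $j$ consecutive integers that meet $\{1,\dots,k\}$.

A link in the interval transmits if its rate is $K$ and no earlier link in the interval has rate $K$. It can check this by (3), since it sees those links with delay $1$. All other links are silent. There are no collisions.

Put $\pi=p/(1+p)$. Each link of the clique appears once at each offset $i=0,\dots,j-1$. At offset $i$ it is served with probability at least $\pi(1-\pi)^i$. Since $(1+p)^j\ge1+pj\ge1+K$, its overall probability of service is at least
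$$\frac{1-(1+p)^{-j}}{k+j-1}\ge\frac1k\Big(\frac K{K+1}\Big)^2\ge\frac{1-2/K}{k}.$$
Now average over the random clique. Every link gets mean service at least $K\cdot\frac kL\cdot\frac{1-2/K}{k}=\frac{K-2}L$ from a mixture of rules.

**Part 2.** Fix $t$. Condition on all random bits, all arrivals, and all channel states up to slot $t-2$. By induction on time, these determine all decisions up to slot $t-2$ and all queue lengths up to slot $t-1$.

Put $x_h=\mathbf 1\{C_h[t]=K\}$. By (3), $x_h=0$ for links with $C_h[t-2]=0$. For the remaining links, the $x_h$ are independent Bernoulli$(p)$. For every link, $C_h[t-1]$ is a function of $x_h$ and the conditioning.

Suppose that $x_l=1$. Then $C_l[t-1]=0$, so $S_l[t-1]=0$ whatever the other links did. Thus $Q_l[t]=Q_l[t-1]+A_l[t-1]$, which is fixed by the conditioning. The only other information available to $l$ beyond the conditioning is $C_h[t-1]$ for its earlier neighbours $h$. So, on the event $x_l=1$, its decision is a function $g_l$ of their variables $x_h$.

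The total service is at most $1$ unless a link of rate $K$ transmits alone, and in that case $\sum_lx_lg_l=1$. Apply Lemma 1 to the subgraph induced by the links with $C_h[t-2]\ne0$. As $pk=K^2$, the probability of this event is at most
$$\frac1e+p+e^{-K^2}+K^{-5}K^4\le\frac1e+\frac3K.$$
The expected total service is therefore at most $1+K(1/e+3/K)=K/e+4$. ∎

## Appendix F: Proof of Theorem 2

We use Dinur's PCP theorem [15] in the following form; see also [11, Theorem 6]. There are constants $\kappa>0$ and $d$, and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $n\le m(\log m)^{O(1)}$ variables, each occurring in at most $d$ clauses. A satisfiable formula is mapped to a satisfiable one. An unsatisfiable formula is mapped to one in which every assignment falsifies at least $\kappa n$ clauses.

Choose an integer $K\ge8$ with $\alpha(K-2)\ge K/e+7$. Given a formula, apply this map and then Lemma 2 with $\delta=K^{-5}$. If $n$ is below a suitable constant, decide the formula directly. Otherwise $k\ge K^3$, and we build the network of Section V-D. It has size $N=O(L)$, and every polynomial in $L$ is $2^{o(m^{0.9})}$.

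By Proposition 2, the optimal saturated throughput is at least $K-2$ if the formula is satisfiable, and at most $K/e+4$ otherwise. An approximation within the factor $\alpha$ separates these cases, contradicting Hypothesis 1. This proves part 2.

For part 1, suppose that a fast policy has efficiency $\alpha$. Put $a=\lceil K/e\rceil+5$ and $\eta=1/L$. Give every link independent Bernoulli$(a/L)$ arrivals. These do not depend on whether the formula is satisfiable. Let
$$B=\max(1,\lceil\beta(N,L)\rceil),\qquad T=4B+1,\qquad Z=\frac1T\sum_{t<T}\|Q[t]\|_1.$$

If the formula is satisfiable, then $a+1\le\alpha(K-2)$ and Proposition 2 give $\lambda+\eta\mathbf 1\in\alpha\Lambda$. Hence $\mathbb EZ\le B$.

If it is unsatisfiable, the expected arrivals in each slot exceed the expected service by at least $1$. Hence $\mathbb E\|Q[t]\|_1\ge t$, and $\mathbb EZ\ge(T-1)/2=2B$.

We can simulate $T$ slots of the channels, the arrivals and all transmitters in time polynomial in $L$. Rational probabilities can be sampled from fair bits with negligible total error. Since $0\le Z\le LT$, the mean of $O(L^2T^2)$ independent runs separates the two cases with probability at least $2/3$. This decides 3SAT in randomized time $2^{o(m^{0.9})}$, contradicting Hypothesis 1. ∎

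## Appendix G: Proof of Theorem 3

We reduce from succinct 3-colourability, which is NEXP-complete [16]. The input is a circuit that computes adjacency in a graph whose vertices are bit strings. We may assume that the graph has an edge.

**Step 1: a system of exactly-one constraints.** We seek functions $\phi_1,\phi_2,\phi_3:\{0,1\}^s\to\{0,1\}$, with indices read modulo $3$. Call a string *null* if it does not begin with $1111$.

Give each vertex a name. Give each triple $(v,v',i)$, where $vv'$ is an edge and $i\in\{1,2,3\}$, two names $e$ and $e'$. All names are distinct non-null strings, formed by concatenation and padding, and $s$ is polynomial in the input length.

For each vertex $v$, impose $\phi_1(v)+\phi_2(v)+\phi_3(v)=1$. For each triple, impose
$$\phi_i(v)+\phi_{i+2}(e)=1,\qquad\phi_{i+1}(e)+\phi_{i+2}(e)=1,\qquad\phi_i(v')+\phi_{i+1}(e)+\phi_{i+2}(e')=1.$$
Each two-term equation is imposed once for every null string, with the missing function evaluated at that string as a third term. Every constraint then has the form $\phi_1(y_1)+\phi_2(y_2)+\phi_3(y_3)=1$. A polynomial-size NAND circuit $\Gamma$ recognizes the constrained triples $(y_1,y_2,y_3)$.

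If all constraints hold, each $\phi_i$ is constant on the null strings. Call $\phi$ a *solution* if all constraints hold and these three constants are $0$. In a solution, $\phi_{i+1}(e)=\phi_i(v)$, so $\phi_i(v)+\phi_i(v')\le1$. Thus a solution gives a proper colouring. Conversely, a proper colouring extends to a solution.

**Step 2: one linear equation.** A gate $g=\mathrm{NAND}(g_1,g_2)$ is correct exactly when $g_1+g_2+2g+o=3$ for some slack bit $o$. Add the equation that the output gate equals $1$.

Let $u\in\{0,1\}^n$ list the bits of $y_1,y_2,y_3$, the gate bits and the slack bits. Each equation has nonnegative coefficients with sum at most $5$. Combining the equations as digits in base $6$ gives a single equivalent equation
$$\sigma(u):=\sum_qa_qu_q=J.$$
Here the $a_q$ are nonnegative integers, and $1\le J<B:=\sum_qa_q$. A triple is constrained exactly when it extends to some $u$ with $\sigma(u)=J$.

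**Step 3: the network.** Put $W=2^nB$ and $\delta=1/(100BW)$. A small probability $\eta$ is fixed in Step 5. For now each link has its own process, starting from a known state at time $t-3$. Step 6 merges these into one chain.

- There are $n$ *sources*. At time $t-2$, source $q$ draws a uniform bit $u_q$. If $u_q=1$, it switches on at time $t-1$ with probability $2\delta a_q$. If $u_q=0$, it switches on at time $t$ with probability $\delta a_q$. Its rate at time $t$ is $1/\delta$ if it is on, and $0$ otherwise.
- There are two *guards*. Their rates at time $t$ are $B+J-\frac12$ and $B-J-\frac12$, respectively.
- There are three *players*. Each becomes *armed* at time $t-1$ with probability $\eta$. Its rate at time $t$ is $W$ if it is armed, and $0$ otherwise.

The delays are as follows.

- Guard 2 sees every source with delay $1$.
- Guard 1 sees every source with delay $2$, and the sources see one another with delay $2$.
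- Player $i$ sees the sources that hold $y_i$ with delay $2$.
- The players see one another with delay $1$.
- All other off-diagonal delays are $3$.

Take any maximizer of (2). Silencing every link whose current rate is $0$ keeps it optimal and does not change the decisions of armed players. We assume that this has been done.

**Step 4: the sources and guards.** First suppose that the players are silent. All sources and guards know $u$, so their problem separates over $u$. Fix $u$ and write $\sigma=\sigma(u)$. Some source is on at time $t$ with probability at most $\delta(B+\sigma)\le2B\delta$.

Classify rules by what the guards do when no source is on.

- (a) Guard 1 transmits. Its decision depends only on $u$, so the best value is $B+J-\frac12$.
- (b) Guard 1 is silent and guard 2 transmits. Then guard 2 transmits whenever no source is on at time $t-1$. The value is at most $B-J-\frac12+2\sigma$.
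- (c) Both guards are silent. There is a reward only when some source is on, and it is at most $1/\delta$. The value is at most $B+\sigma$.

The bounds in (b) and (c) are attained up to a factor $1-2B\delta$. For (b), let the sources that were on at time $t-1$ transmit, and let guard 2 transmit if there are none. For (c), let every source that is on transmit. The additive loss is at most $6B^2\delta\le0.06$.

If $\sigma=J$, the bound in (c) exceeds both others by $\frac12$. If $\sigma\ne J$, one of the others exceeds it by at least $\frac12$. So an optimal rule is of type (c) exactly when $\sigma(u)=J$.

We record two consequences for an optimal rule. Given $u$, the probability that all sources and guards are silent is within $2B\delta$ of $\mathbf 1\{\sigma(u)=J\}$. Also, its value $V(u)$ lies in $[B,3B]$.

**Step 5: the players.** The values of rules for the problem in Step 4, averaged over $u$, are multiples of $1/D$. Here $D$ is an integer of polynomial length, obtained by multiplying denominators. Put $\eta=\delta/(10D)$.

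Sources and guards cannot see whether players are armed. The full objective is therefore $(1-\eta)^3$ times the objective of Step 4, plus a term in $[0,3\eta/\delta]$. Since $(1-\eta)^3/D>3\eta/\delta$, our maximizer must be optimal in Step 4, for every $u$.

When all three players are armed, they all know it, and player $i$ acts by some function $\phi_i(y_i)$. These functions affect no other outcome. They therefore maximize the conditional expected reward $\Phi$ in this event. Up to an error of at most $2B\delta W=1/50$, this reward is
$$W\Pr\Big(\sigma(u)=J,\ \sum_i\phi_i(y_i)=1\Big)+\mathbb E\Big[V(u)\,\mathbf 1\Big\{\sum_i\phi_i(y_i)=0\Big\}\Big].$$
Put $\Phi_0=W\Pr(\sigma(u)=J)+\mathbb EV(u)$. There are three cases.

- If $\phi$ is a solution, some player transmits with probability at most $3/16$. Then $\Phi\ge\Phi_0-9B/16-1/50$.
- If $\phi$ violates a constraint, the first term loses at least $W2^{-n}=B$. Then $\Phi\le\Phi_0-B+1/50$.
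- If $\phi$ satisfies all constraints but is not a solution, some player transmits on every null string. Then $\Phi\le\Phi_0-15B/16+1/50$.

So if a solution exists, the functions $\phi_i$ of every maximizer form a solution. Hence the graph is 3-colourable if and only if these functions form a solution.

**Step 6: a common chain.** The process of each link from $t-3$ to $t$ is a tree with a bounded number of nodes. Take the disjoint union of these trees as the state space, and let $M$ be its size. From each leaf, move to a uniformly random state. This chain is irreducible and aperiodic. Let $c$ place every link at the root of its own tree.

It remains to make the rates distinct integers. Give non-leaf states rate $0$. All values of the objective are multiples of $1/D'$ for an integer $D'$ of polynomial length. Multiply the rates by $2MD'$, and add distinct offsets from $\{0,\dots,M-1\}$.

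The offsets change the objective by less than $M$, while distinct scaled values differ by at least $2M$. Every maximizer of the new problem is therefore a maximizer of the old one. The whole construction takes polynomial time.

**Step 7: consequences.** A local solver evaluates the functions $\phi_i$.

If it runs in polynomial time, checking every constraint and every null string places succinct 3-colourability in coNP. Then $\mathrm{NP}\subseteq\mathrm{NEXP}\subseteq\mathrm{coNP}$, so $\mathrm{NP}=\mathrm{coNP}=\mathrm{NEXP}$. This contradicts the nondeterministic time hierarchy theorem and proves part 1.

If it runs in exponential time, the same check gives $\mathrm{NEXP}=\mathrm{EXP}$. This proves part 2.

If polynomial-size circuits for a maximizer always exist, we can guess circuits for the $\phi_i$ and verify them universally. This gives $\mathrm{NEXP}=\Sigma_2^p$ and proves part 3. ∎
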